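\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PM}{P_{\mathcal{M}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}

\begin{document}

\title{The Optimal Size of Diffusion Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diffusion net consists of an encoder, which computes the spectral embedding of a manifold at new points, and a decoder, which inverts it.
We determine the optimal error of both networks, up to factors $K^{o(1)}$ in the number $K$ of weights, for $d$-dimensional manifolds of class $C^s$, $s\ge2$, in a space of dimension at least $2d+1$.
The decoder has error $K^{-s/d}$, and so does the outlier score of the stacked network.
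The encoder has the smaller error $K^{-(s+1)/d}$, although the embedding need not extend to a function smoother than the manifold.
Out-of-sample extension therefore requires polynomially less memory than storing the manifold to the same accuracy.
On clean data, one hidden layer of sigmoid units is optimal for both networks.
On noisy data, depth changes the exponent: the optimal encoder error is $K^{-(s-1)/(2d-1)}$ with one hidden layer and $K^{-(s-1)/d}$ with two or more.
The single-layer lower bound holds for arbitrary activations and unrestricted weights.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Spectral methods such as Laplacian eigenmaps~\cite{Belkin} and diffusion maps~\cite{CoifmanLafon} describe data on a manifold by a few eigenfunctions of its Laplacian.
They return coordinates for the training points only.
To use these coordinates, one must also embed new points, map embedded points back to the data space, and recognize points that lie off the manifold.
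Kernel methods for extending the embedding~\cite{Harmonics} keep the training set in memory.

Mishne, Shaham, Cloninger and Cohen~\cite{DN} proposed to perform all three tasks with a pair of neural networks, called a diffusion net.
They stated an error bound $C/\sqrt K$ for an encoder with one hidden layer of $K$ units, and observed that a second hidden layer helps considerably on noisy data.
They left open the analysis of the decoder and of multi-layer nets, and pointed to the number of nodes as a measure of what it takes to learn the geometry of the data.

Later work approximates a general $C^s$ function on a $d$-dimensional manifold with error about $K^{-s/d}$, which is optimal for that class of functions~\cite{Chen,SchmidtHieber,Nagler}.
On a $C^s$ manifold, both the embedding and its inverse have essentially $s$ derivatives.
This suggests that the encoder and the decoder should have the same size.

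In this paper we find the optimal sizes, and they are not the same.
Table~\ref{tab:sizes} summarizes the results; every entry is both an upper and a lower bound.
First, the encoder gains a full derivative over the general theory.
It receives the ambient coordinates of a point as input, and these already carry the roughest part of the eigenfunctions.
Second, noise makes depth useful.
On clean data a single hidden layer is optimal.
On noisy data a single hidden layer behaves as if the manifold had dimension $2d-1$, and a second layer restores the dimension $d$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Task & Hidden layers & $C^s$ manifolds & Positive reach ($s=2$)\\
\hline
Encoder, clean data & $\ge1$ & $\epsilon^{-d/(s+1)}$ & $\epsilon^{-d/3}$\\
Decoder & $\ge1$ & $\epsilon^{-d/s}$ & $\epsilon^{-d/2}$\\
Outlier score & $\ge2$ in the encoder & $\epsilon^{-d/s}$ & $\epsilon^{-d/2}$\\
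Encoder, noisy data & $\ge2$ & $\epsilon^{-d/(s-1)}$ & $\epsilon^{-d}$\\
Encoder, noisy data & $1$ & $\epsilon^{-(2d-1)/(s-1)}$ & $\epsilon^{-(2d-1)}$\\
\hline
\end{tabular}
\caption{Worst-case number of weights needed for accuracy $\epsilon$, up to factors $\epsilon^{o(1)}$.}
\label{tab:sizes}
\end{table}

Section~\ref{sec:background} reviews diffusion maps and earlier approximation results.
Section~\ref{sec:diffnet} defines the problem and explains the main ideas.
The theorems are stated in Section~\ref{sec:bounds}, and open questions in Section~\ref{sec:future}.
Appendices~\ref{app:upper} and~\ref{app:lower} contain the proofs.

\section{Background and Related Work}
\label{sec:background}
\subsection{Diffusion Maps}
Let $\M\subset\R^n$ be a compact connected $d$-dimensional submanifold without boundary.
Let $0=\lambda_0<\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of $-\Delta_\M$, with eigenfunctions $\psi_j$ orthonormal in $L^2(\M)$.
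In the limit of many samples and a small kernel scale, the density-normalized diffusion map~\cite{CoifmanLafon} with $N$ coordinates is
\[
\Psi(x)=\big(\psi_1(x),\dots,\psi_N(x)\big)^T,
\]
up to a scaling of each coordinate.
A linear layer absorbs this scaling, so we omit it.
As in the theoretical part of~\cite{DN}, we study the limiting map.
Bates~\cite{Bates} and Portegies~\cite{Portegies} bound, in geometric terms, the number $N$ for which $\Psi$ embeds a smooth manifold.

\subsection{Approximation on Manifolds}
The encoder bound in~\cite{DN} combines Barron's theorem~\cite{Barron} with a band-limited approximation of an extended eigenfunction~\cite{Harmonics}.
Its constant involves a bandwidth that is chosen as a function of $K$, so the bound does not by itself determine a rate.
Mhaskar~\cite{Mhaskar} obtained the rate $K^{-s/n}$ for $C^s$ functions on a cube in $\R^n$ with one sigmoid layer.
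Shaham, Cloninger and Coifman~\cite{SCC} and Chui and Mhaskar~\cite{ChuiMhaskar} used several layers to replace $n$ by $d$.
The rate $K^{-s/d}$ for deep ReLU networks is proved, up to logarithms, in~\cite{Chen,SchmidtHieber}.
Nagler and Langer~\cite{Nagler} treat variable width and depth on sets of low Minkowski dimension.

Two further results are close to our setting.
Li, Lindenbaum, Cheng and Cloninger~\cite{VDAE} construct a decoder for the diffusion map with three hidden layers and error $C/\sqrt K$, where $C$ depends on the sparsity of a wavelet expansion.
Cloninger and Klock~\cite{CloningerKlock} show that deep networks approximate a H\"older function of the projection onto $\M$ at a rate governed by $d$, on a full neighborhood of $\M$.
The gain of a derivative proved here comes from the eigenvalue equation, and cannot be obtained from smoothness alone (Section~\ref{subsec:encoder}).

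\subsection{Deep Neural Networks}
We use feed-forward networks with activation $\sigma(t)=1/(1+e^{-t})$ and an affine output layer.
Let $\mathcal N_L(K)$ be the set of such networks with at most $L$ hidden layers and at most $K$ nonzero weights and biases, each of magnitude at most $K^A$.
The depth $L$ and the exponent $A\ge n+N+d+2$ are arbitrary but fixed.
Under this convention $K$ measures memory up to a logarithm, and lower bounds can be proved by counting, as in~\cite{Bolcskei}.

Chui, Li and Mhaskar~\cite{CLM} showed that a second hidden layer permits localized approximation.
Eldan and Shamir~\cite{EldanShamir} and Daniely~\cite{Daniely} separated one hidden layer from two as the input dimension grows.
Maiorov~\cite{Maiorov} found the optimal rate for sums of ridge functions on Sobolev classes, which is governed by $n-1$.
Our separation holds in fixed dimension, and both of its exponents depend on the intrinsic dimension only.

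\section{Diffusion Net}
\label{sec:diffnet}
\subsection{Problem Setup}
Fix $1\le d<n$, the number of coordinates $N$, a real number $s\ge2$ and a constant $\Lambda$.
We write $C^s$ for $C^{k,\alpha}$ with $s=k+\alpha$ and $0<\alpha\le1$.
Thus $s=2$ is the class $C^{1,1}$ of manifolds with positive reach.
Let $\mathfrak M$ be the set of pairs $(\M,\Psi)$ with the following properties.
\begin{enumerate}
\item[(M1)] $\M$ lies in the ball $B(0,\Lambda)$, has reach at least $1/\Lambda$, and satisfies $\lambda_N\le\Lambda$.
For each $y\in\M$ there is a map $h$ from the ball of radius $1/\Lambda$ in $T_y\M$ to $T_y\M^\perp$, with $\|h\|_{C^s}\le\Lambda$, whose graph $\{y+z+h(z)\}$ lies in $\M$ and contains $\M\cap B(y,1/\Lambda)$.
\item[(M2)] $\|\Psi(x)-\Psi(y)\|\ge\|x-y\|/\Lambda$ for all $x,y\in\M$.
\end{enumerate}
Condition (M2) makes the pre-image problem well posed.
It is not used in the upper bounds for the encoder.

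Let $\PM$ be the nearest point projection, and let $\M_\eta=\{x:\dist(x,\M)\le\eta\}$ be the set of data points with noise level at most $\eta$.
An encoder $o^e$ should send $x$ to $\Psi(\PM x)$.
A decoder $o^d$ should invert $\Psi$.
The reconstruction error of the autoencoder $r=o^d\circ o^e$ is the outlier score, and it should equal the distance to $\M$.
The best achievable errors are
\begin{align*}
\E^e_L(K,\eta)&=\sup_{\mathfrak M}\ \inf_{o^e\in\mathcal N_L(K)}\ \sup_{x\in\M_\eta}\|o^e(x)-\Psi(\PM x)\|,\\
\E^d_L(K)&=\sup_{\mathfrak M}\ \inf_{o^d\in\mathcal N_L(K)}\ \sup_{x\in\M}\|o^d(\Psi(x))-x\|,\\
\E^r_L(K,\eta)&=\sup_{\mathfrak M}\ \inf_{o^e,o^d\in\mathcal N_L(K)}\ \sup_{x\in\M_\eta}\big|\,\|r(x)-x\|-\dist(x,\M)\big|.
\end{align*}
We write $a\approx b$ if, for every $\epsilon>0$, we have $K^{-\epsilon}b\le a\le K^{\epsilon}b$ for all large $K$.

\subsection{Our Approach}
Near a point $y$, the manifold is a normal graph over its Taylor polynomial, with height $O(\delta^s)$ and slope $O(\delta^{s-1})$ at distance $\delta$ from $y$.
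The slope enters the metric only quadratically, a cancellation familiar from surface finite elements~\cite{Dziuk,Demlow}.
In these coordinates the metric therefore has $s$ derivatives at the single point $y$, rather than $s-1$.
A pointwise Schauder argument, in the manner of Caffarelli~\cite{Caffarelli} and Wang~\cite{Wang}, then shows that $\Psi$ is within $O(\delta^{s+1})$ of a smooth function of the ambient coordinates on $\M\cap B(y,\delta)$.

We glue $O(\delta^{-d})$ such local models with a partition of unity, and convert the result into a network by a ridgelet formula~\cite{Murata,Candes}.
On clean data, the cells of the partition can be parallel within each chart, so they share hidden units.
On noisy data, the cells must follow the normal spaces of $\M$.
One hidden layer then spends $\delta^{-(d-1)}$ units on each cell, whereas two hidden layers spend $\delta^{-o(1)}$.

To prove that this loss is unavoidable, we regard a function $f$ as the kernel $f(x+y)$ of an integral operator.
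After projection onto polynomials, each ridge function has small rank, by an observation going back to Logan and Shepp~\cite{LoganShepp}.
The encoder of a slightly corrugated torus is far from every kernel of small rank.
Rank arguments of this general kind are used for threshold circuits~\cite{Forster}.
The other lower bounds count manifolds that no single network can serve simultaneously.

\section{Bounding the Error of Diffusion Nets}
\label{sec:bounds}
In the statements below, $n\ge2d+1$, $N\ge2d$, and $\Lambda$ is sufficiently large in terms of $d,n,N,s$.
These conditions are needed only for the lower bounds.
The constant $\eta_0>0$ depends only on $d,n,N,s,\Lambda$.

\subsection{Encoder}
\label{subsec:encoder}
\begin{theorem}\label{thm:encoder}
For every $L\ge2$, uniformly in $0\le\eta\le\eta_0$,
\[
\E^e_L(K,\eta)\approx K^{-(s+1)/d}+\eta\,K^{-(s-1)/d}.
\]
The same holds for $L=1$ when $\eta\le K^{-1/d}$.
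In particular, $\E^e_L(K,0)\approx K^{-(s+1)/d}$ for every $L\ge1$.
\end{theorem}

\begin{theorem}\label{thm:shallow}
For every fixed $0<\eta\le\eta_0$,
\[
\E^e_1(K,\eta)\approx K^{-(s-1)/(2d-1)}.
\]
Moreover, there is $c>0$ such that for every large $K$ some $(\M,\Psi)\in\mathfrak M$ satisfies
\[
\sup_{x\in\M_\eta}\Big\|\sum_{j=1}^Ko_j(w_j\cdot x)-\Psi(\PM x)\Big\|\ge c\,K^{-(s-1)/(2d-1)}
\]
for all $w_j\in\R^n$ and all locally bounded measurable functions $o_j:\R\to\R^N$.
\end{theorem}

The exponent $s+1$ is not explained by a smoother extension of $\Psi$.
For a closed plane curve, $\psi_1$ and $\psi_2$ are a cosine and a sine of the rescaled arc length.
Suppose they extend to $C^t$ functions with $t>s$.
Then arc length is locally the restriction of a $C^t$ function $F$, and the unit tangent $T$ satisfies $T\cdot\nabla F=1$.
On an arc where $\|\nabla F\|>1$, this determines $T$ as a smooth function of $\nabla F$.
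If there is no such arc, then $T=\nabla F$.
In both cases some arc is an integral curve of a $C^{t-1}$ field, and is therefore $C^t$.
So if the curve is nowhere $C^t$, then $\Psi$ has no $C^t$ extension.

\subsection{Decoder}
\begin{theorem}\label{thm:decoder}
For every $L\ge1$, we have $\E^d_L(K)\approx K^{-s/d}$.
\end{theorem}

The lower bound already holds on a family of mutually isometric manifolds.
They have the same image under $\Psi$, so the decoder must store everything that distinguishes them.

\subsection{Autoencoder}
\begin{theorem}\label{thm:outlier}
For every $L\ge2$ and every fixed $0<\eta\le\eta_0$, we have $\E^r_L(K,\eta)\approx K^{-s/d}$.
The rate is attained by an encoder with two hidden layers that is optimal in Theorem~\ref{thm:encoder}, stacked with a decoder with one hidden layer that is optimal in Theorem~\ref{thm:decoder}.
\end{theorem}

The outlier score is more accurate than the noisy encoder from which it is built.
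The reason is that the leading error of the encoder moves the reconstructed point along $\M$, which changes its distance from the input only to second order.

The lower bounds in Theorems~\ref{thm:encoder}, \ref{thm:decoder} and~\ref{thm:outlier} use only the fact that a network can be stored in $O(K\log K)$ bits.
They apply equally to any other method with that much memory.

\section{Conclusions and Future Work}
\label{sec:future}
We have determined the exponents that govern the size of a diffusion net for out-of-sample extension, for the pre-image problem, and for outlier detection near the manifold.
On clean data the encoder can be much smaller than the decoder.
At a fixed noise level the order is reversed, and for $d\ge2$ an optimal encoder needs a second hidden layer.

Several questions remain.
Our results concern the existence of networks and do not show that training finds them.
The constants depend on $n$, and we have not tried to remove the factors $K^{o(1)}$.
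For one hidden layer, we do not know the optimal rate when $K^{-1/d}\ll\eta\ll1$.
Finally, $2d-1=d$ for curves, so the advantage of depth observed in~\cite{DN} on a noisy curve is not explained by a difference of worst-case exponents.

\appendix
\section{Proof of the Upper Bounds}
\label{app:upper}
Throughout, $\delta>0$ is small.
Constants are uniform over $\mathfrak M$ and independent of $\delta$, but may depend on auxiliary parameters $k$ and $\epsilon$.
We write $P=\PM$.
For a metric $g$ in coordinates, we write $\sqrt g=\sqrt{\det g}$ and $\mathbf a_g=\sqrt g\,g^{-1}$.

The metric is Lipschitz in the graph coordinates of (M1).
By interior elliptic estimates~\cite[Theorems 8.17 and 8.32]{GT}, $\Psi$ is bounded in $C^{3/2}$ in these coordinates.
We also use the following scaled form of the maximum principle.

\begin{theorem}{(Theorem 8.16 from \cite{GT})}\label{thm:GT}
Let $\mathbf a$ be bounded and uniformly elliptic on a ball $B$ of radius $t$.
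If $w\in H^1_0(B)$ solves $\dv(\mathbf a\nabla w)=\dv F+F_0$, then
$\|w\|_\infty\le C(t\|F\|_\infty+t^2\|F_0\|_\infty)$.
\end{theorem}

The proof rests on three claims.
The first provides the local models.

\begin{claim}\label{claim:local}
There is $\rho>0$ such that the following hold for every $y\in\M$.
\begin{enumerate}
\item[(a)] There is a smooth map $f_y:B(y,\rho)\to\R^N$, with $\|f_y\|_{C^k}\le C_k\log(1/\delta)$ for all $k$, with this property.
If $x\in B(y,\rho)$ and $\|Px-y\|\le\delta$, then some $x'\in\M$ satisfies
\[
\|f_y(x)-\Psi(x')\|\le C\delta^{s+1},\qquad\|x'-Px\|\le C\dist(x,\M)\,\delta^{s-1}.
\]
\item[(b)] On $\M\cap B(y,\delta)$, the map $\Psi$ is within $C\delta^2$ of an affine map with bounded coefficients.
\item[(c)] Under (M2), there is a polynomial map $D_y:\R^N\to\R^n$, with bounded degree and coefficients, such that $\|D_y(\Psi(x))-x\|\le C\delta^s$ on $\M\cap B(y,\delta)$.
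\end{enumerate}
\end{claim}

\begin{proof}[Proof of Claim \ref{claim:local}]
\emph{Coordinates.}
Take $y=0$ and $T_y\M=\R^d$, so that $\M$ is locally the graph of $h$.
Let $p$ be the Taylor polynomial of $h$ of degree $\lceil s\rceil-1$, and put $\iota(z)=(z,p(z))$.
For $\|x\|\le\rho$, the map
\[
V_x(z)=D\iota(z)^T(\iota(z)-x)
\]
has derivative $I+O(\rho)$ on $\|z\|\le4\rho$.
For small $\rho$ it is uniformly bi-Lipschitz there and has a unique zero $\zeta(x)$.
All derivatives of $\zeta$ are uniformly bounded, and $D\zeta(0)$ is the projection onto $\R^d$.
Hence $\zeta$ restricts to a $C^{1,1}$ chart of $\M$ on a neighborhood of fixed size.
Its inverse has the form
\[
X(z)=\iota(z)+W(z),\qquad D\iota(z)^TW(z)=0.
\]
The smooth map $\Omega(x)=x-\iota(\zeta(x))$ vanishes on the graph of $p$.
Also $h-p=O(\|\xi\|^s)$ and $D(h-p)=O(\|\xi\|^{s-1})$ at $\xi\in\R^d$.
So $\xi\mapsto\Omega(\xi,h(\xi))$ satisfies the same two bounds.
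Since $W=\Omega\circ X$,
\begin{equation}\label{eq:W}
\|W(z)\|\le C\|z\|^s,\qquad\|DW(z)\|\le C\|z\|^{s-1}.
\end{equation}
Let $g$ and $g^0$ be the metrics induced by $X$ and by $\iota$.
Differentiating $\partial_a\iota\cdot W=0$ gives $\partial_a\iota\cdot\partial_bW=-\partial_{ab}\iota\cdot W$.
As $2s-2\ge s$, we obtain
\begin{equation}\label{eq:metric}
g_{ab}=g^0_{ab}-2\,\partial_{ab}\iota\cdot W+\partial_aW\cdot\partial_bW=g^0_{ab}+O(\|z\|^s).
\end{equation}

\emph{Polynomial approximation.}
Let $u=\psi_i\circ X$, and let $\mathcal L=\dv(\mathbf a_{g^0}\nabla\,\cdot\,)+\lambda_i\sqrt{g^0}$.
The coefficients of $\mathcal L$ are smooth with uniform bounds.
The function $u$ is Lipschitz and solves the same equation with $g$ in place of $g^0$.
By \eqref{eq:metric},
\[
\mathcal Lu=\dv F+F_0,\qquad\|F(z)\|+|F_0(z)|\le C\|z\|^s.
\]
Let $B_j$ be the ball of radius $t_j=2^{-j}t_0$ about $0$.
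Let $u_j$ solve $\mathcal Lu_j=0$ in $B_j$ with $u_j=u$ on $\partial B_j$.
If $t_0$ is a small constant, these problems are coercive.
Apply Theorem~\ref{thm:GT} to $u-u_j$.
The zeroth order term contributes $Ct_j^2\|u-u_j\|_\infty$, which is absorbed on the left, so
\[
\sup_{B_j}|u-u_j|\le Ct_j^{s+1}.
\]
Interior estimates for $\mathcal L(u_{j+1}-u_j)=0$ give $\|D^k(u_{j+1}-u_j)\|\le C_kt_j^{s+1-k}$ on $B_{j+2}$.
They also give $\|D^ku_0\|\le C_k$ on $B_1$.
Summing,
\begin{equation}\label{eq:sum}
\sup_{B_{J+1}}\|D^ku_J\|\le C_k\sum_{j\le J}t_j^{s+1-k}.
\end{equation}
Choose $J$ with $C_1\delta\le t_{J+1}<2C_1\delta$, where $C_1$ is a large constant.
The right side of \eqref{eq:sum} is $O(1)$ for $k<s+1$, is $O(\log(1/\delta))$ for $k=s+1$, and is $O(\delta^{s+1-k})$ for $k>s+1$.
Take the Taylor polynomial of $u_J$ of degree $\lfloor s\rfloor+1$, for each $i$.
This gives a polynomial map $Q:\R^d\to\R^N$ with
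\begin{equation}\label{eq:Q}
\|\Psi(X(z))-Q(z)\|\le C\delta^{s+1}\qquad\text{for }\|z\|\le C_1\delta.
\end{equation}
Its coefficients are bounded, except for those of degree exactly $s+1$, which are $O(\log(1/\delta))$.

\emph{Part (a).}
Put $f_y=Q\circ\zeta$.
Write $Px=X(z_0)$ and $\nu=x-Px$, so that $\|z_0\|\le C\delta$ and $DX(z_0)^T\nu=0$.
Then
\[
V_x(z_0)=-D\iota(z_0)^T\nu=DW(z_0)^T\nu=O(\|\nu\|\delta^{s-1}).
\]
Hence $\|\zeta(x)-z_0\|\le C\|\nu\|\delta^{s-1}\le C\delta$.
These constants do not depend on $C_1$, so we may assume $\|\zeta(x)\|\le C_1\delta$.
Now take $x'=X(\zeta(x))$ and use \eqref{eq:Q}.

\emph{Parts (b) and (c).}
Let $Q_0$ be the part of $Q$ of degree less than $s+1$.
It has bounded coefficients, and $\Psi\circ X=Q_0+O(\delta^s)$ on $\|z\|\le C_1\delta$.
Linearizing $Q_0\circ\zeta$ proves (b).
Applying (M2) to $X(0)$ and $X(z)$ with $\|z\|=\delta$ shows that the least singular value of $DQ_0(0)$ is bounded below.
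By the inverse function theorem, $Q_0$ has a smooth local left inverse $S$, with uniform bounds on a ball of fixed radius about $Q_0(0)$.
By \eqref{eq:W},
\[
\iota\big(S(\Psi(X(z)))\big)=\iota(z)+O(\delta^s)=X(z)+O(\delta^s).
\]
Let $D_y$ be the Taylor polynomial of $\iota\circ S$ at $Q_0(0)$ of degree $\lceil s\rceil$.
\end{proof}

Let $V\subset\R^q$ be a $d$-dimensional subspace with orthogonal projection $\pi_V$.
A \emph{plate} with direction $V$ is a function on $\R^q$ of the form
\begin{equation}\label{eq:plate}
x\mapsto G\big(T(x-y)\big),\qquad T=\delta^{-1}\pi_V+(I-\pi_V).
\end{equation}
Here $y$ lies in a fixed bounded set, $G$ is supported in a fixed ball, and $\|G\|_{C^k}\le C_k$ for all $k$.
The product of a plate and a function with uniformly bounded derivatives of every order is again a plate.

\begin{claim}\label{claim:partition}
In each of the following cases there are $O(\delta^{-d})$ nonnegative plates $\phi_j$ and points $y_j$, with $\phi_j$ supported in $B(y_j,\rho/2)$, that have the stated properties.
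\begin{enumerate}
\item[(a)] Let $\Sigma=\M$, or $\Sigma=\Psi(\M)$ under (M2).
Then $y_j\in\Sigma$, and the plates have $O(1)$ distinct directions.
For $\dist(x,\Sigma)\le\delta$ we have $\sum_j\phi_j(x)=1$, and $\phi_j(x)\ne0$ implies $\|x-y_j\|\le C\delta$.
\item[(b)] Here $y_j\in\M$.
For $x\in\M_{\eta_0}$ we have $\sum_j\phi_j(x)=1$, and $\phi_j(x)\ne0$ implies $\|Px-y_j\|\le C\delta$.
\end{enumerate}
\end{claim}

\begin{proof}[Proof of Claim \ref{claim:partition}]
Let $\eta_0\le\rho/100$ be a small constant, and in case (b) put $\Sigma=\M$.
Cover $\Sigma$ by $O(1)$ balls $B(a_i,\eta_0)$ with $a_i\in\Sigma$.
Choose smooth functions $\chi_i\ge0$, with uniformly bounded derivatives and supported in $B(a_i,3\eta_0)$, that sum to one on $\bigcup_iB(a_i,2\eta_0)$.

(a) Let $\pi_i$ be the projection onto the tangent space of $\Sigma$ at $a_i$, which we identify with $\R^d$.
For small $\eta_0$ we have $\|\pi_i(x-x')\|\ge\|x-x'\|/2$ on $\Sigma\cap B(a_i,4\eta_0)$.
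For $\Sigma=\Psi(\M)$ this follows from (M2) and the $C^{3/2}$ bound on $\Psi$.
Take $0\le\kappa\in C_c^\infty(\R^d)$ whose integer translates sum to one, and consider the plates
\[
\chi_i(x)\,\kappa\big(\delta^{-1}\pi_i(x-a_i)-l\big),\qquad l\in\mathbb Z^d.
\]
Each support meets the $\delta$-neighborhood of $\Sigma$ in a set of diameter $O(\delta)$.
Discard the plates for which this set is empty.
For each remaining plate, choose $y_j\in\Sigma$ within $\delta$ of this set.

(b) Fix $i$, and let $Y(z)=a_i+z+h(z)$ be the graph parametrization at $a_i$.
For $x\in B(a_i,3\eta_0)$ and $\|z\|\le20\eta_0$, put
\[
U_x(z)=DY(z)^T(Y(z)-x).
\]
This map is Lipschitz in $z$, and $DU_x=I+O(\eta_0)$ almost everywhere.
It is therefore bi-Lipschitz with positive Jacobian.
It vanishes at the point $z_x$ with $Y(z_x)=Px$, and $\|z_x\|\le6\eta_0$.
Now let $\kappa\ge0$ be smooth, supported in the unit ball and of integral one.
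A change of variables gives
\[
\int_{\|z\|\le20\eta_0}\delta^{-d}\kappa\big(U_x(z)/\delta\big)\det DU_x(z)\,dz=1.
\]
Split the domain of integration by a grid of side $\delta$.
For each piece, let $\phi_j(x)$ be $\chi_i(x)$ times the integral over that piece, and let $y_j=Y(z_j)$ for a point $z_j$ of the piece.
These functions sum to one on $\M_{\eta_0}$, and $\phi_j(x)\neq0$ forces $\|z_x-z_j\|\le C\delta$.

Since $DY$ is Lipschitz, for $z$ in the piece we have
\[
U_x(z)/\delta=-\delta^{-1}DY(z_j)^T(x-y_j)+\ell_z(x),
\]
where $\ell_z$ is affine with bounded coefficients.
Moreover, $\det DU_x(z)$ is a polynomial in $x$ with bounded coefficients.
Hence $\phi_j$ is a plate with direction $T_{y_j}\M$.
\end{proof}

\begin{claim}\label{claim:nets}
Let $\epsilon>0$.
On any fixed ball of $\R^q$, a sum of $O(\delta^{-d})$ plates can be approximated within $\delta^{s+2}$ by a network with weights of magnitude $O(\delta^{-q-d})$ that has
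\begin{enumerate}
\item[(a)] one hidden layer and $O(\delta^{-d-\epsilon})$ weights, if the plates have $O(1)$ directions;
\item[(b)] one hidden layer and $O(\delta^{-(2d-1)-\epsilon})$ weights, in general;
\item[(c)] two hidden layers and $O(\delta^{-d-\epsilon})$ nonzero weights, in general.
\end{enumerate}
\end{claim}

\begin{proof}[Proof of Claim \ref{claim:nets}]
Put $H=\delta^{-\epsilon'}$, where $\epsilon'>0$ is small in terms of $\epsilon$ and $q$.
Exponents in $H^{O(1)}$ below depend only on $q$.

\emph{Integral formula.}
Let $F$ be the plate \eqref{eq:plate}, and write $F(x)=\int\widehat F(\omega)e^{i\omega\cdot x}d\omega$.
Then $\widehat F(\omega)=\delta^de^{-i\omega\cdot y}\widehat G(T^{-1}\omega)$.
Choose $\gamma\in C_c^\infty((1/2,2))$ with $\sum_{R\in2^{\mathbb Z}}\gamma(\tau/R)=1$ for $\tau>0$.
We have
\[
\int\sigma'(t-b)e^{i\tau b}\,db=m(\tau)e^{i\tau t},\qquad m(\tau)=\frac{\pi\tau}{\sinh\pi\tau}>0.
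\]
Insert this identity into the Fourier integral in polar coordinates, and integrate by parts in $b$.
The result is
\begin{align*}
F(x)&=\sum_{R\in2^{\mathbb Z}}\int_{S^{q-1}}\int_\R c_R(\theta,b)\,\sigma(R\theta\cdot x-b)\,db\,d\theta,\\
c_R(\theta,b)&=\operatorname{Re}\ R^q\int\frac{i\tau^q\gamma(\tau)}{m(\tau)}\,\widehat F(\tau R\theta)\,e^{i\tau b}\,d\tau.
\end{align*}
Write $w=R\theta$.
On the support of $\gamma$, every $\tau$-derivative of $\widehat G(\tau T^{-1}w)$ decays rapidly in $\|T^{-1}w\|$.
Integrating by parts in $\tau$ gives, for every $k$,
\[
|c_R(\theta,b)|\le C_kR^q\big(1+\delta R+\dist(w,V)+|b-w\cdot y|\big)^{-k}.
\]
Since $\sum_RR^q(1+\delta R)^{-q-1}=O(\delta^{-q})$, the coefficients have total mass $O(\delta^{-q})$.
The region where the bracket exceeds $H$ has mass at most $C_kH^{-k}\delta^{-q}$ for every $k$.
Up to this error, $F(x)=\int\sigma(w\cdot x-b)\,d\mu(w,b)$, where the signed measure $\mu$ is concentrated on
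\[
\Gamma(y,V)=\big\{(w,b):\ \|w\|\in2^{\mathbb Z},\ \|w\|\le H/\delta,\ \dist(w,V)\le H,\ |b-w\cdot y|\le H\big\}.
\]

\emph{Covering.}
The part of the sphere $\|w\|=R\ge1$ within distance $H$ of $V$ meets $O(H^qR^{d-1})$ unit cubes.
There are $O(\log(1/\delta))$ such radii, and all smaller spheres lie in the unit ball.
Hence $\Gamma(y,V)$ meets $H^{O(1)}\delta^{1-d}$ unit cubes of $\R^{q+1}$.
For a sum of $O(\delta^{-d})$ plates, $H^{O(1)}\delta^{1-2d}$ cubes suffice.
For fixed $V$, the union of the sets $\Gamma(y,V)$ over all bounded $y$ has $|b|\le CH/\delta$.
It therefore meets only $H^{O(1)}\delta^{-d}$ cubes.

\emph{Discretization.}
Divide these cubes into cubes of side about $1/H$.
On each, interpolate $(w,b)\mapsto\sigma(w\cdot x-b)$ by a polynomial on a regular grid of $k^{q+1}$ nodes.
The error is at most $C_kH^{-k}$, uniformly for bounded $x$, and the Lagrange basis functions are bounded by $C_k$.
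Integrating the interpolant against the sum of the measures $\mu$ gives a network with one unit per node.
Its weights are $O(\delta^{-q-d})$, and its error is at most $C_kH^{-k}\delta^{-q-d}$.
Taking $k$ large proves (a) and (b).

\emph{Two layers.}
For each plate, let $q$ units of the first layer compute $v=\sigma(T(x-y))$, coordinate by coordinate.
The plate equals $\widetilde G(v)$, where $\widetilde G=G\circ\sigma^{-1}$.
The function $\widetilde G$ is supported in a fixed compact subset of $(0,1)^q$ and has uniformly bounded derivatives.
Repeat the argument above for $\widetilde G$, with $T=I$ and the same $H$.
It gives $H^{O(1)}$ units of the second layer with error $C_kH^{-k}$.
Summing over the plates proves (c).
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:encoder}--\ref{thm:outlier}]
We apply Claim~\ref{claim:local} with $\delta$ replaced by a fixed multiple of $\delta$.

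\emph{Encoder.}
Take either partition of Claim~\ref{claim:partition} for $\M$, and put $F=\sum_j\phi_jf_{y_j}$.
Each coordinate of $F/\log(1/\delta)$ is a sum of $O(\delta^{-d})$ plates.
Claim~\ref{claim:nets} gives a network $o^e=F+O(\delta^{s+1})$.
On the set where the partition applies,
\begin{equation}\label{eq:enc}
o^e(x)=\sum_j\phi_j(x)\Psi(x_j')+O(\delta^{s+1}),\qquad\|x'_j-Px\|\le C\dist(x,\M)\,\delta^{s-1},
\end{equation}
with $x_j'\in\M$.
Since $\Psi$ is Lipschitz,
\[
\|o^e(x)-\Psi(Px)\|\le C\big(\delta^{s+1}+\dist(x,\M)\,\delta^{s-1}\big).
\]
First take $\delta=K^{-1/(d+2\epsilon)}$.
Claims~\ref{claim:partition}(b) and~\ref{claim:nets}(c) give $o^e\in\mathcal N_2(K)$, valid on $\M_{\eta_0}$.
Claims~\ref{claim:partition}(a) and~\ref{claim:nets}(a) give $o^e\in\mathcal N_1(K)$, valid on $\M_\delta$, and $\delta\ge K^{-1/d}$.
This proves the upper bounds of Theorem~\ref{thm:encoder}.
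For Theorem~\ref{thm:shallow}, take $\delta=K^{-1/(2d-1+2\epsilon)}$ and use Claims~\ref{claim:partition}(b) and~\ref{claim:nets}(b).

\emph{Decoder.}
Take $\delta=K^{-1/(d+2\epsilon)}$ and the partition of Claim~\ref{claim:partition}(a) for $\Psi(\M)$, whose points we write as $\Psi(y_j)$.
Approximate $\sum_j\phi_jD_{y_j}$ by $o^d\in\mathcal N_1(K)$, using Claim~\ref{claim:nets}(a).
Suppose $x\in\M$ and $\|\varphi-\Psi(x)\|\le\delta$.
If $\phi_j(\varphi)\ne0$, then $\|x-y_j\|\le C\delta$ by (M2).
Claim~\ref{claim:local}(c) gives
\begin{equation}\label{eq:dec}
\|o^d(\varphi)-x\|\le C\delta^s+C\|\varphi-\Psi(x)\|.
\end{equation}
The case $\varphi=\Psi(x)$ is the upper bound of Theorem~\ref{thm:decoder}.

\emph{Autoencoder.}
Stack this decoder on the encoder with two hidden layers.
Fix $x\in\M_{\eta_0}$, and let $Y(v)=Px+v+O(\|v\|^2)$ be the graph parametrization at $Px$.
In \eqref{eq:enc} write $x_j'=Y(v_j)$, and put $v=\sum_j\phi_j(x)v_j$.
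The tangent vectors $v_j$ and $v$ have length at most $C\dist(x,\M)\delta^{s-1}$.
Apply Claim~\ref{claim:local}(b) at $Px$ with radius $C\delta^{s-1}$.
Since $2s-2\ge s$, it gives $o^e(x)=\Psi(Y(v))+O(\delta^s)$.
By \eqref{eq:dec}, $r(x)=Px+v+O(\delta^s)$.
Finally $v\perp x-Px$, so
\[
\|r(x)-x\|=\big(\dist(x,\M)^2+\|v\|^2\big)^{1/2}+O(\delta^s)=\dist(x,\M)+O(\delta^s).\qedhere
\]
\end{proof}

\section{Proof of the Lower Bounds}
\label{app:lower}
We use Jackson's theorem, by which a $C^k$ function $f$ on a cube is within $C_k\|f\|_{C^k}\ell^{-k}$ of a polynomial of degree $\ell$.
We also use the following result of H\"ormander.

\begin{theorem}{(Theorem 1.1 from \cite{Hormander})}\label{thm:Hormander}
Let $a\in C_c^\infty(\R^q\times\R^q)$.
Let $\Phi$ be smooth and real, with $\det(\partial_x\partial_y\Phi)\ne0$ on the support of $a$.
For $k\ge1$, the operator with kernel $a(x,y)e^{ik\Phi(x,y)}$ has norm at most $Ck^{-q/2}$ on $L^2(\R^q)$.
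\end{theorem}

All our examples are perturbations of a flat torus in $\mathbb C^d\times\R\subset\R^n$:
\[
X_{u,v}(\theta)=\big((1+u(\theta))e^{i\theta_1},\,e^{i\theta_2},\dots,e^{i\theta_d},\,v(\theta)\big),\qquad\theta\in(\R/2\pi\mathbb Z)^d.
\]
The functions $u$ and $v$ are smooth and satisfy
\begin{equation}\label{eq:admissible}
\|D^ku\|+\|D^kv\|\le C_k\,\alpha\,\delta^{s-k}\qquad\text{for all }k\ge0.
\end{equation}
Here $\alpha\in(0,1]$ is a small constant, and $\delta$ is small in terms of $\alpha$.
Constants in $O(\cdot)$ do not depend on $\alpha$.
The image $\M_{u,v}$ has the metric
\begin{equation}\label{eq:g}
g=g_0+(2u+u^2)\,d\theta_1^2+du^2+dv^2,\qquad g_0=\sum_jd\theta_j^2.
\end{equation}
We regard functions on $\M_{u,v}$ as functions of $\theta$.

\begin{claim}\label{claim:torus}
Each $\M_{u,v}$, with any choice of $\Psi$, belongs to $\mathfrak M$.
There is a function $\psi=\xi\cdot\Psi$, with $\|\xi\|\le C$, such that
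\begin{equation}\label{eq:psi}
\|\psi-\sin\theta_1\|_{C^{3/2}}+\|\Delta_g\psi+\psi\|_\infty\le C\delta^{s-1/2}.
\end{equation}
Let $v=0$, and let $x=(R_1e^{i\theta_1},\dots,R_de^{i\theta_d},0)$ with all $|R_j-1|\le\eta_0$.
Then
\begin{equation}\label{eq:proj}
\psi(Px)=\psi(\theta)+\frac{R_1-1}{R_1}\cos\theta_1\;\partial_1u(\theta)+O\big(\alpha^2\varrho\,\delta^{s-1}\big),\qquad\varrho=|R_1-1|+\delta^s.
\end{equation}
\end{claim}

\begin{proof}[Proof of Claim \ref{claim:torus}]
By \eqref{eq:admissible}, \eqref{eq:g} and $s\ge2$, we have $\|g-g_0\|_{C^{1/2}}\le C\delta^{s-1/2}$.
The first nonzero eigenvalue of $g_0$ is $1$, with the $2d$ eigenfunctions $\cos\theta_j$ and $\sin\theta_j$.
The next eigenvalue is at least $2$.
By the min-max principle, $\lambda_N(g)$ is bounded, and the circle $|z-1|=1/2$ encloses exactly $\lambda_1(g),\dots,\lambda_{2d}(g)$.

The operator $A_g(z)=\dv(\mathbf a_g\nabla\,\cdot\,)+z\sqrt g$ maps $C^{3/2}$ to the H\"older--Zygmund space $C^{-1/2}$.
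It is Lipschitz as a function of $g\in C^{1/2}$.
For $z$ on the circle and $g=g_0$ it is invertible, by Schauder theory on the flat torus.
So its inverse is also Lipschitz in $g$ near $g_0$.
The spectral projection $\Pi_g$ for the enclosed eigenvalues satisfies
\[
\Pi_gf=\frac1{2\pi i}\oint A_g(z)^{-1}(\sqrt gf)\,dz,\qquad
(\Delta_g+1)\Pi_gf=\frac1{2\pi i}\oint(1-z)A_g(z)^{-1}(\sqrt gf)\,dz.
\]
Thus $\psi=\Pi_g\sin\theta_1$ satisfies \eqref{eq:psi}.
In the same way, the map $(\Pi_g\cos\theta_j,\Pi_g\sin\theta_j)_j$ is $C^1$-close to the standard embedding of the torus.
It is a bounded linear image of $\Psi$, so (M2) holds.
The map $X_{u,v}$ is bounded in $C^s$ and $C^1$-close to $X_{0,0}$, so (M1) holds.

For \eqref{eq:proj}, write $Px=X_{u,0}(\theta+t)$.
The vector $t$ is small because $\eta_0$ is small.
The first order conditions for the nearest point are
\[
R_1(1+u)\sin t_1=(R_1\cos t_1-1-u)\,\partial_1u,\qquad
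R_j\sin t_j=(R_1\cos t_1-1-u)\,\partial_ju\quad(j\ge2),
\]
where $u$ and its derivatives are evaluated at $\theta+t$.
They first give $\|t\|\le C\alpha\varrho\delta^{s-1}$.
Since $\|D^2u\|\le C\alpha$, they then give
\[
t_1=\frac{R_1-1}{R_1}\,\partial_1u(\theta)+O(\alpha^2\varrho\delta^{s-1}).
\]
For small $\delta$, \eqref{eq:psi} shows that $\nabla\psi=(\cos\theta_1,0,\dots,0)+O(\alpha)$ between $\theta$ and $\theta+t$.
This proves \eqref{eq:proj}.
\end{proof}

Fix a smooth function $\beta\ge0$, supported in the open unit ball of $\R^d$, with $\beta(0)=\partial_1\beta(0)=1$.
Choose $J\ge c\delta^{-d}$ points $z_j$ of the torus that are $5\delta$ apart and have first coordinate in $[-1/2,1/2]$.
Put $\beta_j(\theta)=\alpha\delta^s\beta((\theta-z_j)/\delta)$.
For $I\subset\{1,\dots,J\}$, let
\[
u_I=\sum_{j\in I}\beta_j,\qquad v_I=\sum_{j\in I}\beta_j-\sum_{j\notin I}\beta_j.
\]
Let $\psi_I$ be the function of Claim~\ref{claim:torus} for $\M_{u_I,0}$.
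Let $f_I$ be its composition with the projection onto that manifold.

An encoder is constrained only near its own manifold.
We must therefore distinguish the functions $f_I$ at points where all of them are required to be approximated.

\begin{claim}\label{claim:separated}
Let $0\le\eta\le\eta_0$, and let $Z=\bigcap_I(\M_{u_I,0})_\eta$.
If $\alpha$ is small enough and $I\ne I'$, then
\[
\sup_Z|f_I-f_{I'}|\ge c\,\alpha\,(\delta^{s+1}+\eta\,\delta^{s-1}).
\]
\end{claim}

\begin{proof}[Proof of Claim \ref{claim:separated}]
We may assume that some $j$ lies in $I\setminus I'$.
Let $\chi$ be a cutoff at scale $\delta$ that equals one on $B(z_j,\delta)$ and is supported in $B(z_j,2\delta)$.
Put
\[
\omega(\theta)=\chi(\theta)\sin(\theta_1-z_{j,1}),\qquad\ell(f)=\int f\,(\Delta_{g_0}+1)\omega\,d\theta.
\]
The function $(\Delta_{g_0}+1)\omega$ is $O(1/\delta)$ and is supported in the annulus $\delta\le\|\theta-z_j\|\le2\delta$.
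All the manifolds coincide over this annulus, so
\begin{equation}\label{eq:ell}
|\ell(\psi_I)-\ell(\psi_{I'})|\le C\delta^{d-1}\sup_Z|f_I-f_{I'}|.
\end{equation}
For $\psi=\psi_I$ or $\psi_{I'}$, with the corresponding metric $g$, integration by parts gives
\[
\ell(\psi)=\int(\mathbf a_g-\mathbf a_{g_0})\nabla\psi\cdot\nabla\omega-\int(\sqrt g-1)\,\psi\,\omega+\int\sqrt g\,(\Delta_g\psi+\psi)\,\omega.
\]
Since $\omega=O(\delta)$, the last two integrals are $O(\delta^{d+s+1/2})$ by \eqref{eq:g} and \eqref{eq:psi}.
For $I'$ the first integral vanishes.
For $I$ its integrand is supported in $B(z_j,\delta)$, where
\[
\mathbf a_g-\mathbf a_{g_0}=\operatorname{diag}(-\beta_j,\beta_j,\dots,\beta_j)+O(\alpha^2\delta^{2s-2}).
\]
On this ball $\nabla\omega$ points in the first coordinate direction, and $\partial_1\psi\,\partial_1\omega\ge1/2$.
So the first integral is at most $-\frac12\int\beta_j+O(\alpha^2\delta^{d+s})\le-c\alpha\delta^{d+s}$.
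By \eqref{eq:ell}, $\sup_Z|f_I-f_{I'}|\ge c\alpha\delta^{s+1}$.
This proves the claim when $\eta\le\delta^2$.

Now let $\eta>\delta^2$.
Let $x_\pm$ be the points with $\theta=z_j$, $R_1=1\pm\eta/2$ and all other radii equal to one.
They lie in $Z$, because every bump has height at most $C\alpha\delta^s\le\eta/2$.
By \eqref{eq:proj},
\[
f_I(x_+)-f_I(x_-)\ge\tfrac12\alpha\eta\delta^{s-1}-O(\alpha^2\eta\delta^{s-1}),\qquad
f_{I'}(x_+)-f_{I'}(x_-)=O(\alpha^2\eta\delta^{s-1}).
\]
Hence $|f_I-f_{I'}|\ge c\alpha\eta\delta^{s-1}$ at one of these two points.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:encoder}, \ref{thm:decoder} and \ref{thm:outlier}]
After unused units are deleted, a network in $\mathcal N_L(K)$ has at most $K$ hidden units.
On bounded inputs, its output is Lipschitz in its parameters with a constant polynomial in $K$.
The same is true of a stack of two such networks, and of $\xi\cdot o^e$ as a function of the parameters and of a bounded vector $\xi$.
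Round all parameters to multiples of $K^{-C}$, with $C$ so large that each of these maps changes by at most $K^{-s-2}$.
Counting the positions and values of the nonzero parameters, at most $\exp(C'K\log K)$ rounded maps remain.

Choose $\delta=c'(K\log K)^{-1/d}$, with $c'$ so small that $2^J$ exceeds this number.
Whenever a network or a stack is assigned to each set $I$, two different sets $I,I'$ receive maps that differ by at most $2K^{-s-2}$.
This is $o(\delta^{s+1})$.

\emph{Encoder.}
Assign to $I$ the map $\xi\cdot o^e$, where $o^e$ is an encoder for $\M_{u_I,0}$ and $\psi_I=\xi\cdot\Psi$.
By Claim~\ref{claim:separated}, one of the encoders has error at least a constant times $\delta^{s+1}+\eta\delta^{s-1}$.

\emph{Decoder.}
The bumps have disjoint supports, so $dv_I^2$ does not depend on $I$.
Thus the manifolds $\M_{0,v_I}$ have the same metric, and we give them the same map $\Psi(\theta)$.
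At the input $\Psi(z_j)$, the last coordinate of the correct output is $\alpha\delta^s$ if $j\in I$, and $-\alpha\delta^s$ otherwise.
So one of the decoders has error at least $\alpha\delta^s/2$.

\emph{Autoencoder.}
If $j\in I\setminus I'$, the point $X_{0,v_I}(z_j)$ lies on $\M_{0,v_I}$.
Its distance from $\M_{0,v_{I'}}$ is between $\alpha\delta^s$ and $2\alpha\delta^s$.
So it lies in both $\eta$-neighborhoods, and one of the outlier scores has error at least $\alpha\delta^s/4$ there.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:shallow}]
In this proof constants may depend on $\eta$.
Let $k$ be a large integer, and take
\[
\delta=1/k,\qquad\Theta=\theta_1+\dots+\theta_d,\qquad u=\alpha k^{-s}\sin(k\Theta),\qquad v=0.
\]
We restrict all functions to $\mathbb C^d=\R^{2d}$.
Let $x_*=(1+\eta/2,1,\dots,1)$.
Let $B$ be a ball about the origin whose radius is a small multiple of $\eta$, so that $x_*+2B\subset(\M_{u,0})_\eta$.
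On this set, \eqref{eq:psi} and \eqref{eq:proj} give, for large $k$,
\begin{equation}\label{eq:target}
\psi(Px)=\sin\theta_1+\alpha k^{1-s}\big(F(x)+O(\alpha)\big),\qquad
F=\frac{R_1-1}{R_1}\cos\theta_1\,\cos(k\Theta).
\end{equation}
For a bounded function $f$, let $T_f$ be the operator on $L^2(B)$ with kernel $f(x_*+x+y)$.
Its Hilbert--Schmidt norm is at most $C\sup_{x_*+2B}|f|$.
Let $\Pi$ be the orthogonal projection in $L^2(B)$ onto the polynomials of degree at most $\ell$.

\emph{The target is far from low rank.}
The Hessian of $\Theta$ is block diagonal.
Its $j$th block is the Hessian of the polar angle in the plane, which has determinant $-R_j^{-4}\neq0$.
Apply Theorem~\ref{thm:Hormander} with $q=2d$, the phases $\pm\Theta(x_*+x+y)$, and a cutoff equal to one on $B\times B$.
This gives $\|T_F\|\le Ck^{-d}$.

The amplitude of $F$ is bounded below and $\nabla\Theta\ne0$.
Hence $\|T_F\|_{HS}\ge3c_0$ for some $c_0>0$ and all large $k$.
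Jackson's theorem, applied for each $y$, gives $\|T_F-\Pi T_F\|_{HS}\le Ck/\ell$.
We take $\ell$ to be a large fixed multiple of $k$, so that $\|\Pi T_F\|_{HS}\ge2c_0$.
By the Eckart--Young theorem, every operator $S$ of rank at most $c_1k^{2d}$ satisfies
\begin{equation}\label{eq:rank}
\|\Pi T_F-S\|_{HS}^2\ge\|\Pi T_F\|_{HS}^2-c_1k^{2d}\|T_F\|^2\ge c_0^2,
\end{equation}
provided $c_1>0$ is small.
The constants $c_0$ and $c_1$ do not depend on $\alpha$.

\emph{Ridge functions have low rank.}
Let $w$ be a unit vector, and let $E$ be the orthogonal projection in $L^2(B)$ onto the functions of $t=w\cdot x$.
It averages over the slices of $B$ perpendicular to $w$.
These slices are balls whose squared radius is a quadratic polynomial in $t$.
A monomial of odd degree in the slice variables averages to zero.
One of degree $2m$ averages to a multiple of the $m$th power of the squared radius.
So $E$ maps polynomials of degree at most $\ell$ to polynomials in $t$ of degree at most $\ell$.
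Therefore $E\Pi$ and its adjoint $\Pi E$ have rank at most $\ell+1$.
If $f$ is a ridge function in the direction $w$, then $T_f=ET_f$, and so $\Pi T_f$ has rank at most $\ell+1$.

\emph{Conclusion.}
Suppose that a sum of $K$ ridge functions approximates $\Psi\circ P$ with error $e$.
Its inner product $o$ with $\xi$ is a sum of $K$ scalar ridge functions, and approximates $\psi\circ P$ with error $Ce$.
By Jackson's theorem, $\sin\theta_1$ is within $k^{-s}$ of a polynomial $p$ of degree at most $\sqrt k$ on $x_*+2B$.
The operator $T_p$ has rank $O(k^d)$.
Thus
\[
S=\alpha^{-1}k^{s-1}\,\Pi\,T_{o-p}
\]
has rank at most $K(\ell+1)+O(k^d)$.
This is at most $c_1k^{2d}$ if $k=\lceil C_2K^{1/(2d-1)}\rceil$ and $C_2$ is large.
By \eqref{eq:rank} and \eqref{eq:target}, for large $K$,
\[
c_0\le\|\Pi T_F-S\|_{HS}\le C\sup_{x_*+2B}\big|F-\alpha^{-1}k^{s-1}(o-p)\big|\le C\alpha+C\alpha^{-1}k^{s-1}e.
\]
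Fix $\alpha$ with $C\alpha\le c_0/2$.
Then $e\ge ck^{1-s}\ge c'K^{-(s-1)/(2d-1)}$.
\end{proof}

\end{document}
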